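\documentclass[12pt,reqno]{amsart}

\usepackage{amssymb,hyperref}
\usepackage{fullpage}

\numberwithin{equation}{section}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prp}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}

\newcommand{\e}{\varepsilon}
\newcommand{\R}{\mathbb R}
\newcommand{\CC}{\mathbb C}
\newcommand{\E}{\mathbb E}
\newcommand{\p}{\mathbb P}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\dfn}{\stackrel{\mathrm{def}}{=}}

\begin{document}

\title[Wegner and Minami estimates up to a diagonal similarity]
{Wegner and Minami estimates for non-Hermitian matrices with continuous diagonal entries, up to a diagonal similarity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\subjclass[2020]{60B20, 15B52, 15A42, 15A12}


\begin{abstract}
Let $A$ be an $n\times n$ complex matrix. Let $T$ be a random matrix whose diagonal entries are real, have densities bounded by $b$, and are each independent of the rest of $T$. The smallest singular value $s_n(A+T)$ may be exponentially small almost surely. We show that a diagonal similarity, chosen after $T$, removes this effect: for $0<bt\le1/10$,
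$$
\p\Big[\sup_S s_n\big(S(A+T)S^{-1}\big)\le t\Big]\le Cbnt+\Big(Cbnt\log\frac1{bt}\Big)^2,
$$
where $S$ runs over the positive diagonal matrices and $C$ is an absolute constant. In the same setting we prove Minami estimates of all orders. We also prove a Wegner estimate, again up to a diagonal similarity, for general laws of the diagonal entries. For i.i.d.\ diagonal entries with a logarithmic moment, this estimate, when finite, is optimal up to an absolute constant as $n\to\infty$. The main step is a deterministic, dimension free inequality between principal minors and singular values after a diagonal similarity.
\end{abstract}

\maketitle

\section{introduction}

How invertible is a matrix if we know only that its diagonal is random? We consider matrices $A+T$, where $A$ is a deterministic $n\times n$ complex matrix and $T$ is a complex random matrix such that
\begin{align}\label{indep}
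\text{each $T_{j,j}$ is independent of the family of all the other entries of $T$.}
\end{align}
The off-diagonal entries may be deterministic, or may depend on each other in any way. We write $s_1(M)\ge\dots\ge s_n(M)$ for the singular values of a matrix $M$, and $C,c$ for positive absolute constants.

\smallskip

When all the entries of $T$ are independent, this is the subject of smoothed analysis. For standard Gaussian entries, $\p[s_n(A+T)\le t]\le C\sqrt n\,t$ for every real $A$ \cite{SST}. Other distributions are treated in \cite{TV,Ti}. Sparse perturbations, and perturbations using little randomness, are treated in \cite{SSZ,CDDR}. These works use randomness off the diagonal.

\smallskip

For Hermitian matrices the diagonal is enough. If $A+T$ is Hermitian and the $T_{j,j}$ are real with densities bounded by $b$, then
\begin{align}\label{hermitian}
\p\Big[A+T\text{ has at least $k$ singular values in }[0,t]\Big]\le\Big(\frac{Cbnt}{k}\Big)^k .
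\end{align}
The cases $k=1$ and $k=2$ are the estimates of Wegner \cite{We} and Minami \cite{Mi}, two basic tools in the theory of random operators. For general $k$ see \cite{BHS,GV,CGK}. The proofs rely on self-adjointness.

\smallskip

Friedland and Giladi \cite{FG} observed that no symmetry is needed to bound the determinant. Under \eqref{indep} and the same assumption on the densities, they showed that
\begin{align}\label{FG bound}
\p\Big[|\det(A+T)|^{1/n}\le t\Big]\le 2bnt .
\end{align}
They deduced a small ball estimate for the smallest singular value, which involves the norm of the matrix and is of order $t^{1/(2n-1)}$. An exponential loss of this kind cannot be avoided. If $A_{j,j+1}=2$, the other entries of $A$ vanish, and $T$ is diagonal with entries in $[-1,1]\setminus\{0\}$, then the $(1,n)$ entry of $(A+T)^{-1}$ has modulus at least $2^{n-1}$. Hence $s_n(A+T)\le2^{1-n}$. See \cite{TCE} for a study of such bidiagonal matrices.

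\smallskip

In this example, conjugating by a diagonal matrix makes the off-diagonal entries as small as we like. Such a conjugation changes neither the diagonal nor the eigenvalues. It is called balancing in numerical analysis, and an imaginary gauge transformation in the theory of the non-Hermitian Anderson model \cite{HN}. We show that, once it is allowed, \eqref{hermitian} holds for all matrices up to a logarithmic factor, and that this factor is in general necessary in the form of the estimate that we prove.

\smallskip

Throughout, $S$ denotes a diagonal matrix with positive diagonal entries, and $M^S\dfn SMS^{-1}$. For $1\le k\le n$ let
$$
g_k(M)\dfn\sup_S\Big(\prod_{i=n-k+1}^n s_i(M^S)\Big)^{1/k}.
$$
Thus $g_n(M)=|\det M|^{1/n}$ is the quantity in \eqref{FG bound}, while $g_1(M)=\sup_Ss_n(M^S)$.

\begin{thm}\label{main thm}
Let $T$ satisfy \eqref{indep}, and assume that its diagonal entries are real with densities bounded by $b$. Let $0<t\le1/(10b)$ and $\ell=\log(1/(bt))$. Then for every $n\times n$ complex matrix $A$,
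\begin{align}\label{smallest}
\p\Big[g_1(A+T)\le t\Big]\le Cbnt+(Cbnt\ell)^2,
\end{align}
and for every $1\le k\le n$,
\begin{align}\label{minami}
\p\Big[g_k(A+T)\le t\Big]\le\Big(\frac{Cbnt\ell}{k}\Big)^k .
\end{align}
\end{thm}

No norm of $A$ or $T$ enters these bounds. The right side of \eqref{smallest} is $O(bnt)$ when $bnt\ell^2\le1$, and in particular when $bt\le c/(n\log^2(n+1))$. In this range the bound \eqref{FG bound} therefore holds, up to a constant, for the much smaller quantity $g_1$. This order is optimal: if $A=0$ and $T$ is diagonal with entries uniform on $[-\frac1{2b},\frac1{2b}]$, the probability equals $1-(1-2bt)^n$.

\smallskip

Our second result is a Wegner estimate for arbitrary laws of the diagonal entries. Define
$$
\Phi_t(M)\dfn\inf_S\sum_{i=1}^n\log^+\frac{t}{s_i(M^S)},
\qquad
\omega(t)\dfn\max_j\,\sup_{z\in\CC}\,\E\log\Big(1+\frac{t}{|T_{j,j}-z|}\Big).
$$

\begin{thm}\label{wegner thm}
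\emph{(a)} If $T$ satisfies \eqref{indep}, then for every $n\times n$ complex matrix $A$ and every $t>0$,
$$
\E\,\Phi_t(A+T)\le 4e\,n\,\omega(t).
$$

\emph{(b)} Let $T_n$ be an $n\times n$ diagonal matrix whose diagonal entries are independent copies of a complex random variable $\xi$. Assume that $\E\log(1+|\xi|)<\infty$ and $\omega(1)<\infty$. Then for every $t>0$,
$$
\liminf_{n\to\infty}\ \frac1n\,\sup_{A\in\CC^{n\times n}}\E\,\Phi_t(A+T_n)\ge\frac{\omega(t)}6 .
$$
\end{thm}

For complex entries with planar densities bounded by $b$ we have $\omega(t)\le2\sqrt{\pi b}\,t$. For real Gaussian or uniform entries, $\omega(t)$ has order $t\log(1/t)$ as $t\to0$, whereas the Hermitian Wegner estimate gives order $t$. So the logarithm is a real feature of the non-Hermitian problem. In Section \ref{section wegner} we also show that $\ell$ cannot be deleted from \eqref{minami}.

\smallskip

Both theorems give estimates on counting functions.

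\begin{cor}\label{main cor}
Let $N_t$ be either $\min_S\#\{i:s_i((A+T)^S)\le t\}$, or the number of eigenvalues of $A+T$ in a fixed closed disc of radius $t$. If $T$ satisfies \eqref{indep}, then $\E N_t\le4e^2n\,\omega(t)$. Under the assumptions of Theorem \ref{main thm}, we also have $\p[N_t\ge k]\le(Cbnt\ell/k)^k$.
\end{cor}

The argument of \cite{FG} applies to every principal minor. What is needed in addition is a way to pass from principal minors to singular values with no loss in the dimension. This is provided by the following deterministic inequality. For $I,L\subseteq[n]=\{1,\dots,n\}$, let $G_{I,L}$ be the submatrix of $G$ with rows $I$ and columns $L$. The empty determinant equals $1$.

\begin{thm}\label{det thm}
For every $n\times n$ complex matrix $G$,
\begin{align}\label{det ineq}
\inf_S\ \prod_{i=1}^n\max\Big\{1,\frac{s_i(G^S)}{4e}\Big\}\le\sum_{J\subseteq[n]}|\det G_{J,J}| .
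\end{align}
\end{thm}

The sum in \eqref{det ineq} cannot be replaced by the $\ell_p$ norm of the principal minors for any $p>1$, whatever constant replaces $4e$. Indeed, if all the entries of $G$ equal $\lambda/n$ with $\lambda>0$, then $s_1(G^S)\ge\lambda$ for all $S$, while this norm tends to $1$ as $n\to\infty$. We also note that $\inf_S\|G^S\|$ is the standard upper bound for the structured singular value of control theory \cite{Do}. Treil \cite{Tr} showed that it admits no dimension free bound under the weaker information that $\det(\Id+ZG)\ne0$ for all diagonal contractions $Z$.

\smallskip

The proof of Theorem \ref{det thm} uses Gurvits' method of eliminating one variable at a time \cite{Gu}. The closest earlier results are the inequalities for real stable polynomials of Anari and Oveis Gharan \cite{AO} and of Straszak and Vishnoi \cite{SV}, and Proposition \ref{capacity} below follows their pattern. Stability applies to the squares of the minors, which by the example above do not suffice here. We work with the absolute values of the minors, using the theory of log-concave polynomials \cite{AOV,ALOV,BH}, and then reach the singular values by a fixed point argument.

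\smallskip

In all these results the similarity $S$ may depend on the matrix and on $k$ or $t$, and we claim no bound on $S$ or on $\|M^S\|$. In Section \ref{section symmetric} we show that for complex symmetric matrices one can take $S=\Id$. We do not know whether the second term in \eqref{smallest} can be omitted.

\section{Proof of Theorem \ref{det thm}}

We write $x^I=\prod_{i\in I}x_i$. A polynomial with nonnegative coefficients is \emph{completely log-concave} if it, and everything obtained from it by finitely many directional derivatives along vectors with nonnegative coordinates, is log-concave or identically zero on the positive orthant. We need one known fact.

\begin{prp}[\cite{ALOV,BH}]\label{known}
Let $B$ be an $n\times m$ complex matrix, and let $B_K$ be the submatrix formed by the columns in $K$. Then $\sum_{|K|=n}|\det B_K|\,w^K$ is completely log-concave.
\end{prp}

Indeed, $\sum_K|\det B_K|^2w^K=\det(B\,\mathrm{diag}(w)B^*)$ is real stable or zero, and is therefore strongly log-concave. By \cite{ALOV}, a homogeneous multiaffine strongly log-concave polynomial remains strongly log-concave when its coefficients are raised to a power $\alpha\in[0,1]$. We take $\alpha=1/2$. For homogeneous polynomials, strong and complete log-concavity are equivalent \cite[Theorem 2.30]{BH}.

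\smallskip

For $x,y\in[0,\infty)^n$ let
$$
F_G(x,y)\dfn\sum_{|I|=|L|}|\det G_{I,L}|\,x^Iy^L,\qquad P(G)\dfn\sum_{J\subseteq[n]}|\det G_{J,J}| .
$$
Products and exponentials of vectors are taken coordinatewise. If $v\in\R^n$ and $S=\mathrm{diag}(e^v)$, then
\begin{align}\label{gauge}
F_{G^S}(a,a)=F_G(ae^v,ae^{-v}).
\end{align}
The right side is a convex function of $v$, being a nonnegative combination of exponentials of linear forms.

\begin{prp}\label{capacity}
For every $a\in[0,\infty)^n$,
$$
\inf_{v\in\R^n}F_G(ae^v,ae^{-v})\le P(G)\prod_{j=1}^n(1+2a_j^2).
$$
\end{prp}

\begin{proof}
For $0\le m\le n$, let $\mathcal P_m$ be the set of pairs $(I,L)$ with $|I|=|L|$ and $I\setminus[m]=L\setminus[m]$. Put
$$
F_m(x,y)=\sum_{(I,L)\in\mathcal P_m}|\det G_{I,L}|\,x^{I\cap[m]}y^{L\cap[m]},
\qquad
f_m(x,w)=\sum_{(I,L)\in\mathcal P_m}|\det G_{I,L}|\,x^{I\cap[m]}w^{[m]\setminus L}.
$$
Then $F_n=F_G$, $F_0=P(G)$, and $f_m(x,w)=w_1\cdots w_mF_m(x,1/w)$.

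\smallskip

Proposition \ref{known}, applied to the $n\times2n$ matrix $[\,G^{\mathsf T}\ \ \Id\,]$, shows that $f_n$ is completely log-concave. The polynomial $f_m$ is obtained from $f_n$ by applying $\partial_{x_j}+\partial_{w_j}$ for all $j>m$, and then setting $x_j=w_j=0$ for these $j$. Log-concavity extends by continuity to the closed orthant, so $f_m$ is log-concave there.

\smallskip

Let $m\ge1$, fix $x_j,y_j>0$ for $j<m$, and write
$$
F_m=Z_{00}+Z_{10}x_m+Z_{01}y_m+Z_{11}x_my_m .
$$
Note that $F_{m-1}=Z_{00}+Z_{11}$. We claim that
\begin{align}\label{rayleigh}
Z_{10}Z_{01}\le2Z_{00}Z_{11}.
\end{align}
We may assume $Z_{01}>0$. Setting $w_j=1/y_j$ for $j<m$ in $f_m$, we see that
$$
h(x_m,w_m)=Z_{01}+Z_{11}x_m+Z_{00}w_m+Z_{10}x_mw_m
$$
is log-concave on the quadrant. Hence the Hessian of $\log h$ at the origin,
$$
\frac1{Z_{01}^2}\begin{pmatrix}-Z_{11}^2&Z_{10}Z_{01}-Z_{00}Z_{11}\\ Z_{10}Z_{01}-Z_{00}Z_{11}&-Z_{00}^2\end{pmatrix},
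$$
has nonnegative determinant. This gives \eqref{rayleigh}. By continuity, \eqref{rayleigh} also holds when some of the $x_j,y_j$ vanish.

\smallskip

Now take $x_m=a_me^{v_m}$ and $y_m=a_me^{-v_m}$. By \eqref{rayleigh} and the Cauchy--Schwarz inequality,
\begin{align*}
\inf_{v_m}F_m&=Z_{00}+2a_m\sqrt{Z_{10}Z_{01}}+a_m^2Z_{11}\\
&\le\Big(\sqrt{Z_{00}}+\sqrt2\,a_m\sqrt{Z_{11}}\Big)^2\le(1+2a_m^2)F_{m-1}.
\end{align*}
This holds for all values of the remaining variables. Applying it for $m=n,n-1,\dots,1$ completes the proof.
\end{proof}

Next we bound $F$ from below by singular values. Let $p(\sigma)=0$ for $0\le\sigma\le4$, and $p(\sigma)=\frac14-\frac1\sigma$ for $\sigma\ge4$. For an $n\times n$ matrix $B$, define $\alpha(B)\in[0,1]^n$ by
$$
\alpha_j(B)^2=\Big[p\big(\sqrt{BB^*}\big)+p\big(\sqrt{B^*B}\big)\Big]_{j,j}.
$$
Since $p$ is continuous, so is the map $B\mapsto\alpha(B)$.

\begin{lem}\label{lower}
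If $a=\alpha(B)$, then
$$
F_B(a,a)\ge\prod_{j=1}^n(1+2a_j^2)\cdot\prod_{i=1}^n\max\Big\{1,\frac{s_i(B)}{4e}\Big\}.
$$
\end{lem}

\begin{proof}
Let $B=U\,\mathrm{diag}(\sigma_i)V^*$ be a singular value decomposition. Put $p_i=p(\sigma_i)$, $Q=\mathrm{diag}(p_i)$ and $X=VQU^*$. Then $a_j^2=(UQU^*)_{j,j}+(VQV^*)_{j,j}$. Since $X=(VQ^{1/2})(UQ^{1/2})^*$, the Cauchy--Binet formula, the Cauchy--Schwarz inequality and Hadamard's inequality give, for $|I|=|L|$,
$$
|\det X_{L,I}|^2\le\det(VQV^*)_{L,L}\,\det(UQU^*)_{I,I}\le(a^La^I)^2 .
$$
Therefore
$$
\prod_{i=1}^n(1+p_i\sigma_i)=\det(\Id+BX)=\sum_{|I|=|L|}\det B_{I,L}\,\det X_{L,I}\le F_B(a,a).
$$
Also $\sum_ja_j^2=2\sum_ip_i$, so $\prod_j(1+2a_j^2)\le\prod_ie^{4p_i}$. It remains to check that
$$
\big(1+\sigma p(\sigma)\big)e^{-4p(\sigma)}\ge\max\Big\{1,\frac{\sigma}{4e}\Big\}.
$$
For $\sigma\le4$ both sides equal $1$. For $\sigma>4$ the left side is $e^{u-1}/u$ with $u=4/\sigma$, which is at least $1$ and at least $1/(eu)$.
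\end{proof}

In Proposition \ref{capacity} the similarity depends on the weights, and in Lemma \ref{lower} the weights depend on the similarity. A fixed point makes the two choices agree.

\begin{proof}[Proof of Theorem \ref{det thm}]
Fix $\e>0$. Since $P(G)\ge1$, Proposition \ref{capacity} gives for each $a\in[0,1]^n$ a vector $v$ such that
\begin{align}\label{strict}
F_G(ae^v,ae^{-v})<(1+\e)P(G)\prod_{j=1}^n(1+2a_j^2).
\end{align}
The same $v$ works in a neighborhood of $a$. Cover $[0,1]^n$ by finitely many such neighborhoods, with vectors $v^{(1)},\dots,v^{(r)}$, and let $\varphi_1,\dots,\varphi_r$ be a continuous partition of unity subordinate to this cover. By convexity in $v$, the continuous function $v(a)=\sum_m\varphi_m(a)v^{(m)}$ satisfies \eqref{strict} for every $a\in[0,1]^n$.

\smallskip

Let $S(a)=\mathrm{diag}(e^{v(a)})$. The map $a\mapsto\alpha(G^{S(a)})$ sends $[0,1]^n$ continuously to itself, so by Brouwer's theorem it has a fixed point $a$. Lemma \ref{lower} with $B=G^{S(a)}$, together with \eqref{gauge} and \eqref{strict}, gives
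$$
\prod_{i=1}^n\max\Big\{1,\frac{s_i(G^{S(a)})}{4e}\Big\}\le(1+\e)P(G).
$$
Since $\e$ was arbitrary, the theorem follows.
\end{proof}

\section{Proof of Theorem \ref{main thm}}\label{section main}

We begin with notation that is also used in the next section. Let $M=A+T$. For $J\subseteq[n]$, let $d_J$ be the determinant of the matrix obtained from $M$ by deleting the rows and columns in $J$. If $j\notin J$, then $d_J$ is an affine function of $T_{j,j}$ with slope $d_{J\cup\{j\}}$. This is the observation of \cite{FG}. If the diagonal entries have no atoms, it follows by downward induction from $d_{[n]}=1$ that almost surely all the $d_J$ are nonzero. We can then write
\begin{align}\label{affine}
d_J=d_{J\cup\{j\}}\,(T_{j,j}-z_{J,j}),
\end{align}
where $d_{J\cup\{j\}}$ and $z_{J,j}\in\CC$ are functions of the entries other than $T_{j,j}$.

\smallskip

By Jacobi's identity, $\det(M^{-1})_{J,J}=d_J/d_\emptyset$. Hence Theorem \ref{det thm}, applied to $G=4erM^{-1}$, gives for every $r>0$
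\begin{align}\label{key}
e^{\Phi_r(M)}\le W(4er),\qquad\text{where}\quad W(\tau)\dfn\sum_{J\subseteq[n]}\tau^{|J|}\Big|\frac{d_J}{d_\emptyset}\Big| .
\end{align}
Keeping only the $k$ smallest singular values in the definition of $\Phi_r$, we also have
\begin{align}\label{g and Phi}
k\log^+\frac{r}{g_k(M)}\le\Phi_r(M).
\end{align}

\smallskip

For the rest of this section we work under the assumptions of Theorem \ref{main thm}. Then
\begin{align}\label{bdd}
\p\big[|T_{j,j}-z|\le r\big]\le2br\qquad(z\in\CC,\ r>0).
\end{align}
We use fractional moments, as in \cite{AM}. Put $\theta=1-1/\ell\in(\frac12,1)$ and $\kappa=(2b)^\theta/(1-\theta)$. By \eqref{bdd}, $\E|T_{j,j}-z|^{-\theta}\le\kappa$ for all $z$. Since $(bt)^{-1/\ell}=e$,
\begin{align}\label{kappa}
\kappa t^\theta\le2e\,bt\ell .
\end{align}
The minor $d_J$ does not involve the entries $T_{j,j}$, $j\in J$. Integrating $|d_\emptyset|^{-\theta}$ over these entries one at a time, and using \eqref{affine} at each step, we get
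\begin{align}\label{moment}
\E\Big|\frac{d_J}{d_\emptyset}\Big|^\theta\le\kappa^{|J|}.
\end{align}

\begin{proof}[Proof of \eqref{minami}]
By \eqref{moment} and the subadditivity of $u\mapsto u^\theta$,
$$
\E\,W(\tau)^\theta\le(1+\kappa\tau^\theta)^n\le\exp(n\kappa\tau^\theta).
$$
If $g_k(M)\le t$, then $W(4er)\ge(r/t)^k$ for every $r>0$, by \eqref{key} and \eqref{g and Phi}. Choose $r$ so that $n\kappa(4er)^\theta=k$. By Markov's inequality and \eqref{kappa},
\[
\p\Big[g_k(M)\le t\Big]\le\Big(\frac tr\Big)^{\theta k}e^k=\Big(\frac{e\,n\kappa(4et)^\theta}{k}\Big)^k\le\Big(\frac{8e^3\,bnt\ell}{k}\Big)^k .\qedhere
\]
\end{proof}

To remove the logarithm from the first term of \eqref{smallest}, we treat the linear term of $W$ separately. Write $W(\tau)=\sum_{m=0}^nE_m\tau^m$, with $E_2=0$ if $n=1$.

\begin{lem}\label{linear}
For every $\tau>0$,
$$
\p\Big[E_1\ge\frac1\tau\ \text{ and }\ E_2\le\frac{E_1^2}8\Big]\le12\,bn\tau .
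$$
\end{lem}

\begin{proof}
Write $d=d_\emptyset$, $d_j=d_{\{j\}}$ and $z_j=z_{\emptyset,j}$, so that $d=d_j(T_{j,j}-z_j)$. Let
$$
H=\sum_{j=1}^n|d_j|=|d|E_1,\qquad R_j=\sum_{i\ne j}|d_{\{i,j\}}| .
$$
Then $\sum_jR_j=2|d|E_2$. Let $H_j$ be the value of $H$ when $T_{j,j}$ is replaced by the complex number $z_j$. The quantities $d_j$, $z_j$ and $H_j$ do not involve $T_{j,j}$, and $H_j\ge|d_j|>0$. For $i\ne j$, the minor $d_i$ is affine in $T_{j,j}$ with slope $d_{\{i,j\}}$, so
$$
|H-H_j|\le R_j|T_{j,j}-z_j|=\frac{R_j|d|}{|d_j|}.
$$
Call $j$ \emph{good} if the right side is at most $H/2$. For good $j$ we have $H/2\le H_j\le3H/2$.

\smallskip

Let $\mathcal E$ be the event in the statement. On $\mathcal E$,
$$
\sum_{j\text{ not good}}|d_j|\le\frac{2|d|}{H}\sum_{j=1}^nR_j=\frac{4E_2}{E_1^2}\,H\le\frac H2,
$$
and hence
$$
1\le2\sum_{j\text{ good}}\frac{|d_j|}{H}\le3\sum_{j\text{ good}}\frac{|d_j|}{H_j}.
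$$
Moreover, on $\mathcal E$ we have $|d|\le\tau H\le2\tau H_j$ for every good $j$. Therefore
$$
\mathbf 1_{\mathcal E}\le3\sum_{j=1}^n\frac{|d_j|}{H_j}\,\mathbf 1_{\{|T_{j,j}-z_j|\le2\tau H_j/|d_j|\}} .
$$
In the $j$-th term, condition on all the entries other than $T_{j,j}$. By \eqref{bdd}, this term has expectation at most $4b\tau$.
\end{proof}

\begin{proof}[Proof of \eqref{smallest}]
Let $\tau=12et$ and $Y=\sum_{m\ge2}E_m\tau^m$. If $g_1(M)\le t$, then \eqref{key} and \eqref{g and Phi} with $r=3t$ give $W(\tau)\ge3$, that is, $\tau E_1+Y\ge2$. If in addition $Y\le1/8$, then $E_1\ge1/\tau$ and $E_2\le1/(8\tau^2)\le E_1^2/8$. Thus, by Lemma \ref{linear},
$$
\p\Big[g_1(M)\le t\Big]\le12\,bn\tau+\p\big[Y>1/8\big].
$$
Let $y=n\kappa\tau^\theta$. If $y\le1$, then by \eqref{moment},
$$
\p\big[Y>1/8\big]\le8\,\E Y^\theta\le8\sum_{m\ge2}\frac{y^m}{m!}\le8y^2 .
$$
If $y>1$, the bound $8y^2$ is trivial. Finally, $y\le24e^2\,bnt\ell$ by \eqref{kappa}.
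\end{proof}

\section{Proof of Theorem \ref{wegner thm}}\label{section wegner}

\begin{proof}[Proof of Theorem \ref{wegner thm}(a)]
We may assume $\omega(t)<\infty$. Then the diagonal entries have no atoms, so \eqref{affine} and \eqref{key} apply. Let $\tau=4et$, and for $0\le m\le n$ let
$$
W_m=\sum_{J\subseteq[m]}\tau^{|J|}|d_J| ,
$$
so that $W(\tau)=W_n/W_0$. Fix $m\ge1$. For $J\subseteq[m-1]$ put $q_J=\tau^{|J|}|d_{J\cup\{m\}}|$, and let
$$
q=\sum_{J\subseteq[m-1]}q_J,\qquad z=\frac1q\sum_{J\subseteq[m-1]}q_J\,z_{J,m}.
$$
Neither $q$ nor $z$ involves $T_{m,m}$. We have $W_m=W_{m-1}+\tau q$. By \eqref{affine} and the triangle inequality,
$$
W_{m-1}=\sum_{J\subseteq[m-1]}q_J\,|T_{m,m}-z_{J,m}|\ge q\,|T_{m,m}-z| .
$$
Conditioning on the entries other than $T_{m,m}$, we get
$$
\E\log\frac{W_m}{W_{m-1}}\le\E\log\Big(1+\frac{\tau}{|T_{m,m}-z|}\Big)\le\omega(\tau).
$$
Summing over $m$ and using \eqref{key} gives $\E\,\Phi_t(M)\le n\,\omega(4et)$. By concavity of the logarithm, $\omega(\lambda t)\le\lambda\,\omega(t)$ for $\lambda\ge1$, which completes the proof.
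\end{proof}

The matrices $M$ and $M^S$ have the same eigenvalues $\lambda_i(M)$. By Weyl's inequality, $g_k(M)$ is therefore at most the geometric mean of the $k$ smallest of the numbers $|\lambda_i(M)|$. Together with \eqref{g and Phi}, this gives
\begin{align}\label{weyl}
\sum_{i=1}^n\log^+\frac{t}{|\lambda_i(M)|}\le\Psi_t(M)\le\Phi_t(M),
\qquad\text{where}\quad\Psi_t(M)\dfn\max_{1\le k\le n}k\log^+\frac t{g_k(M)} .
\end{align}

\begin{proof}[Proof of Corollary \ref{main cor}]
In the case of eigenvalues, subtract a multiple of $\Id$ from $A$ so that the disc is centered at $0$. In both cases $N_t\le\Phi_{et}(M)$, and $N_t\ge k$ implies $g_k(M)\le t$. Now apply Theorem \ref{wegner thm}(a) and \eqref{minami}.
\end{proof}

For the lower bound we use the ring with one-way hopping studied in \cite{FZ,TCE}, at its critical hopping strength.

\begin{proof}[Proof of Theorem \ref{wegner thm}(b)]
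We prove the bound for the smaller quantity $\Psi_t$. Let $n\ge2$ and fix $z\in\CC$. Let $\xi_1,\dots,\xi_n$ be the diagonal entries of $T_n$, and put $\eta_j=|\xi_j-z|$. By assumption $\log\eta_1$ is integrable. Let $K=\exp(\E\log\eta_1)$. For $|u|=1$, let $A_u$ have entries $-z$ on the diagonal, $K$ at the positions $(j,j+1)$, $uK$ at the position $(n,1)$, and $0$ elsewhere. Put $M_u=A_u+T_n$.

\smallskip

Let $D$ be the diagonal unitary matrix for which $DM_u$ has diagonal entries $\eta_j$. Since $D$ commutes with every $S$, we have $\Psi_t(DM_u)=\Psi_t(M_u)$. Moreover,
$$
\det(DM_u+w\,\Id)=\prod_{j=1}^n(\eta_j+w)+\zeta uK^n,
$$
where $\zeta=(-1)^{n-1}\det D$ has modulus $1$ and does not depend on $u$ or $w$. By \eqref{weyl} and Jensen's formula,
$$
\Psi_t(M_u)\ge\frac1{2\pi}\int_{-\pi}^{\pi}\log\big|\det(DM_u+te^{i\phi}\Id)\big|\,d\phi-\log|\det(DM_u)| .
$$
Let $X(w)=\sum_j\log|\eta_j+w|-n\log K$, and let $du$ be the uniform probability measure on the unit circle. The average of $\log|\det(DM_u+w\,\Id)|$ over $u$ equals $n\log K+X(w)^+$. Hence
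$$
\int\Psi_t(M_u)\,du\ge\frac1{2\pi}\int_{-\pi}^{\pi}X(te^{i\phi})^+\,d\phi-X(0)^+ .
$$
For $|\phi|\le\pi/3$ we have $|\eta_j+te^{i\phi}|\ge\eta_j+t/2$, and so
$$
\E X(te^{i\phi})^+\ge n\,\E\log\Big(1+\frac t{2\eta_1}\Big)\ge\frac n2\,\E\log\Big(1+\frac t{\eta_1}\Big).
$$
On the other hand, $X(0)$ is a sum of $n$ i.i.d.\ centered integrable random variables, so $\E X(0)^+=o(n)$. It follows that
$$
\sup_{|u|=1}\E\,\Psi_t(A_u+T_n)\ge\frac n6\,\E\log\Big(1+\frac t{|\xi-z|}\Big)-o(n).
$$
Divide by $n$, let $n\to\infty$, and take the supremum over $z$.
\end{proof}

This proof also shows that $\ell$ cannot be deleted from \eqref{minami}. If it could, then for $bt\le1/10$ and $v>0$ we would have
$$
\p\big[\Psi_t(M)\ge v\big]\le\sum_{k=1}^n\p\big[g_k(M)\le te^{-v/k}\big]\le e^{-v}\sum_{k=1}^n\Big(\frac{Cbnt}k\Big)^k\le e^{Cbnt-v},
$$
and hence $\E\,\Psi_t(M)\le Cbnt+1$. For entries uniform on $[0,1]$ we have $b=1$ and $\omega(t)\ge t\log(1/t)$. Fixing a small $t$ and letting $n\to\infty$ contradicts the lower bound just proved.

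\section{The case of complex symmetric matrices}\label{section symmetric}

Symmetric matrices with dependent off-diagonal entries are the application singled out in \cite{FG}. Real symmetric matrices are covered by \eqref{hermitian}. Complex symmetric matrices need not even be normal, but for them too the similarity can be dropped.

\begin{prp}\label{symmetric}
Let $M$ be an invertible complex matrix with $M^{\mathsf T}=M$. Then the supremum defining $g_k(M)$ and the infimum defining $\Phi_t(M)$ are attained at $S=\Id$, for all $k$ and $t$.
\end{prp}

\begin{proof}
Let $B$ and $\Sigma$ be the $k$-th exterior powers of $M^{-1}$ and of $S$. Then $B$ is symmetric and $\Sigma$ is real and diagonal, so $\Sigma B^*\Sigma^{-1}$ is the complex conjugate of $\Sigma B\Sigma^{-1}$. The product of these two matrices is similar to $B^*B$, whose spectral radius is $\|B\|^2$. Hence $\|B\|\le\|\Sigma B\Sigma^{-1}\|$, that is,
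$$
\prod_{i>n-k}s_i(M^S)\le\prod_{i>n-k}s_i(M).
$$
This proves the statement on $g_k$. The statement on $\Phi_t$ follows, because
\[
\sum_{i=1}^n\log^+\frac t{s_i(M^S)}=\max_{0\le k\le n}\ \sum_{i>n-k}\log\frac t{s_i(M^S)} .\qedhere
\]
\end{proof}

\begin{cor}
Under the assumptions of Theorem \ref{main thm}, if $(A+T)^{\mathsf T}=A+T$ almost surely, then
$$
\p\Big[s_n(A+T)\le t\Big]\le Cbnt+(Cbnt\ell)^2,
\qquad
\p\Big[s_{n-k+1}(A+T)\le t\Big]\le\Big(\frac{Cbnt\ell}k\Big)^k\quad(1\le k\le n).
$$
\end{cor}

\begin{proof}
By Proposition \ref{symmetric}, $g_k(A+T)\le s_{n-k+1}(A+T)$ almost surely. Apply Theorem \ref{main thm}.
\end{proof}

\begin{thebibliography}{CDDR}

\bibitem[AM]{AM} M. Aizenman and S. Molchanov, \emph{Localization at large disorder and at extreme energies: an elementary derivation}, Comm. Math. Phys. \textbf{157} (1993), 245--278.

\bibitem[ALOV]{ALOV} N. Anari, K. Liu, S. Oveis Gharan and C. Vinzant, \emph{Log-concave polynomials II: High-dimensional walks and an FPRAS for counting bases of a matroid}, Ann. of Math. \textbf{199} (2024), 259--299.

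\bibitem[AO]{AO} N. Anari and S. Oveis Gharan, \emph{A generalization of permanent inequalities and applications in counting and optimization}, Proc. 49th ACM STOC, 2017.

\bibitem[AOV]{AOV} N. Anari, S. Oveis Gharan and C. Vinzant, \emph{Log-concave polynomials, I: Entropy and a deterministic approximation algorithm for counting bases of matroids}, Duke Math. J. \textbf{170} (2021), 3459--3504.

\bibitem[BHS]{BHS} J. Bellissard, P. Hislop and G. Stolz, \emph{Correlation estimates in the Anderson model}, J. Stat. Phys. \textbf{129} (2007), 649--662.

\bibitem[BH]{BH} P. Br\"and\'en and J. Huh, \emph{Lorentzian polynomials}, Ann. of Math. \textbf{192} (2020), 821--891.

\bibitem[CDDR]{CDDR} S. Chenakkod, M. Derezi\'nski, X. Dong and M. Rudelson, \emph{Well-conditioned oblivious perturbations in linear space}, arXiv:2604.23193.

\bibitem[CGK]{CGK} J.-M. Combes, F. Germinet and A. Klein, \emph{Generalized eigenvalue-counting estimates for the Anderson model}, J. Stat. Phys. \textbf{135} (2009), 201--216.

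\bibitem[Do]{Do} J. Doyle, \emph{Analysis of feedback systems with structured uncertainties}, IEE Proc. D \textbf{129} (1982), 242--250.

\bibitem[FZ]{FZ} J. Feinberg and A. Zee, \emph{Non-Hermitian localization and delocalization}, Phys. Rev. E \textbf{59} (1999), 6433--6443.

\bibitem[FG]{FG} O. Friedland and O. Giladi, \emph{A simple observation on random matrices with continuous diagonal entries}, arXiv:1302.0388.

\bibitem[GV]{GV} G. M. Graf and A. Vaghi, \emph{A remark on the estimate of a determinant by Minami}, Lett. Math. Phys. \textbf{79} (2007), 17--22.

\bibitem[Gu]{Gu} L. Gurvits, \emph{Van der Waerden/Schrijver--Valiant like conjectures and stable (aka hyperbolic) homogeneous polynomials: one theorem for all}, Electron. J. Combin. \textbf{15} (2008), R66.

\bibitem[HN]{HN} N. Hatano and D. R. Nelson, \emph{Localization transitions in non-Hermitian quantum mechanics}, Phys. Rev. Lett. \textbf{77} (1996), 570--573.

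\bibitem[Mi]{Mi} N. Minami, \emph{Local fluctuation of the spectrum of a multidimensional Anderson tight binding model}, Comm. Math. Phys. \textbf{177} (1996), 709--725.

\bibitem[SST]{SST} A. Sankar, D. Spielman and S.-H. Teng, \emph{Smoothed analysis of the condition numbers and growth factors of matrices}, SIAM J. Matrix Anal. Appl. \textbf{28} (2006), 446--476.

\bibitem[SSZ]{SSZ} R. Shah, N. Srivastava and E. Zeng, \emph{Sparse pseudospectral shattering}, arXiv:2411.19926.

\bibitem[SV]{SV} D. Straszak and N. Vishnoi, \emph{Real stable polynomials and matroids: optimization and counting}, Proc. 49th ACM STOC, 2017.

\bibitem[TV]{TV} T. Tao and V. Vu, \emph{Smooth analysis of the condition number and the least singular value}, Math. Comp. \textbf{79} (2010), 2333--2352.

\bibitem[Ti]{Ti} K. Tikhomirov, \emph{Invertibility via distance for non-centered random matrices with continuous distributions}, arXiv:1707.09656.

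\bibitem[TCE]{TCE} L. N. Trefethen, M. Contedini and M. Embree, \emph{Spectra, pseudospectra, and localization for random bidiagonal matrices}, Comm. Pure Appl. Math. \textbf{54} (2001), 595--623.

\bibitem[Tr]{Tr} S. Treil, \emph{The gap between complex structured singular value $\mu$ and its upper bound is infinite}, preprint.

\bibitem[We]{We} F. Wegner, \emph{Bounds on the density of states in disordered systems}, Z. Phys. B \textbf{44} (1981), 9--15.

\end{thebibliography}

\end{document}
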